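# When do first-order data make the $l_1$-penalty function exact for mathematical programs with vanishing constraints?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the values and gradients of the functions of a mathematical program with vanishing constraints (MPVC) at a local minimizer suffice to guarantee exactness of the classical $l_1$-penalty function. For functions with locally Lipschitz gradients, we show that this happens precisely under strong stationarity and three polyhedral conditions along critical directions. We deduce the weakest constraint qualification for exactness in this class among those that use only values and gradients at the point. It is strictly weaker than MPVC-LICQ, allows biactive indices, and has the P-matrix property as a special case. For functions of class $C^{1,\theta}$ with $0\le\theta<1$, the corresponding necessary and sufficient condition is of strict complementarity type. In particular, MPVC-LICQ alone implies exactness for $C^{1,1}$ functions, but not for $C^1$ functions.

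## 1. Introduction

This paper deals with the *mathematical program with vanishing constraints* (MPVC)

$$
\min f(x)\quad\text{s.t.}\quad H_i(x)\ge 0,\quad G_i(x)H_i(x)\le 0\qquad(i=1,\dots,l),\tag{1}
$$

with continuously differentiable $f,G_i,H_i:\mathbb R^n\to\mathbb R$, and with its $l_1$-penalty function

$$
P(x;\alpha):=f(x)+\alpha\psi(x),\qquad \psi(x):=\sum_{i=1}^l\Big([-H_i(x)]_++[G_i(x)H_i(x)]_+\Big).
$$

The function $P$ is *exact* at a local minimizer $x^*$ of (1) if $x^*$ minimizes $P(\cdot\,;\alpha)$ locally for all large $\alpha$. Ordinary constraints $g\le0$ and $h=0$ are included as the pairs $(G,H)=(g,1)$ and $(1,h)$.

MPVCs were introduced in [1]. Hoheisel, Kanzow and Outrata [2] proved that MPVC-MFCQ makes an MPVC-tailored penalty function exact, and observed that it does not do so for $P$. They obtained exactness of $P$ under MPVC-LICQ when no index is biactive, and left open whether this restriction is needed. Hu, Wang, Chen and Zhu [3] extended their result, using MPVC-generalized pseudonormality together with a further assumption. Nath and Khare [4] weakened the hypothesis for the tailored function and recorded the problem for $P$ as open. For complementarity constraints, exactness of the product penalty is known under error bounds and strict complementarity [5], under second-order sufficient conditions [6], and for certain multi-affine problems [7].

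The conditions compared in [2] all involve only values and gradients at $x^*$. This suggests a question that goes beyond testing them one at a time:

*Exactly which values and gradients at $x^*$ force $P$ to be exact?*

We answer it for $C^{1,1}$ problems in Theorem 3.5, and for $C^{1,\theta}$ problems with $0\le\theta<1$ in Theorem 5.1. Theorem 4.2 gives the answer for $C^{1,1}$ problems when the objective is arbitrary. These results also settle the question in [2]. The restriction on biactive indices can be dropped for $C^{1,1}$ functions, but not for the $C^1$ functions considered there.

Three ideas come from elsewhere. Asking for a weakest condition over a class of problems is in the spirit of Gould and Tolle [8]. Multipliers attached to critical directions are used for disjunctive programs by Gfrerer [9]. The negative curvature of the product term is exploited, under MPEC-LICQ, in the convergence analyses of Hu and Ralph [10] and Anitescu, Tseng and Wright [11]. We use it without linear independence of all active gradients, and we prove that the resulting conditions are necessary.

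Section 2 collects the required cones and multiplier sets. Section 3 contains the main characterization, and Section 4 turns it into a constraint qualification. Less smooth functions are treated in Section 5, and Section 6 contains some final remarks.

*Notation:* We write $[t]_+:=\max\{t,0\}$ and use the Euclidean norm. The class $C^{1,\theta}$, $0<\theta\le1$, consists of the functions whose gradient is locally Hölder continuous with exponent $\theta$, and $C^{1,0}:=C^1$. Thus $C^2\subseteq C^{1,1}$. The letter $C$ denotes positive constants that may change from line to line. In all proofs we normalize $x^*=0$ and $f(x^*)=0$.

## 2. Preliminaries

Let $x^*$ be feasible for (1). As in [2], the sets $I_{+0},I_{+-},I_{0+},I_{00},I_{0-}$ classify the indices by the signs of $H_i(x^*)$ (first subscript) and $G_i(x^*)$ (second subscript). Put

$$
v:=\nabla f(x^*),\qquad a_i:=\nabla G_i(x^*),\qquad b_i:=\nabla H_i(x^*).
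$$

We list the *active functions* as $c_j$, $j\in\mathcal A$, in three groups:

- $j\in\mathcal E$: the functions $-H_i$ with $i\in I_{0+}$;
- $j\in\mathcal I$: the functions $G_i$ with $i\in I_{+0}$ and $-H_i$ with $i\in I_{0-}\cup I_{00}$;
- the functions $G_i$ with $i\in I_{00}$.

The components of $\eta\in\mathbb R^{\mathcal A}$ belonging to $G_i$ and $-H_i$ are also written $\eta_i^G$ and $\eta_i^H$. We set

$$
\ell_j:=\nabla c_j(x^*),\qquad A\eta:=\sum_{j\in\mathcal A}\eta_j\ell_j .
$$

MPVC-LICQ means that $\ker A=\{0\}$.

Near $x^*$, a point is feasible if and only if it satisfies the *relaxed constraints* $c_j=0$ $(j\in\mathcal E)$, $c_j\le0$ $(j\in\mathcal I)$, together with $G_iH_i\le 0$ $(i\in I_{00})$. Define

$$
\psi_0:=\sum_{j\in\mathcal E}|c_j|+\sum_{j\in\mathcal I}[c_j]_+,\qquad \psi_1:=\sum_{i\in I_{00}}[G_iH_i]_+ .
$$

The inactive functions stay away from zero near $x^*$. Hence, near $x^*$,

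$$
C^{-1}\psi\le\psi_0+\psi_1\le C\psi .\tag{2}
$$

The multiplier set is

$$
\Lambda:=\{\eta\in K\mid v+A\eta=0\},\qquad K:=\{\eta\mid \eta_j\ge0\ (j\in\mathcal I),\ \eta_i^G=0\ (i\in I_{00})\}.
$$

The point $x^*$ is *strongly stationary* if $\Lambda\neq\emptyset$. This is necessary for exactness of $P$; see [2, Sections 2 and 6]. A nonempty $\Lambda$ is bounded if and only if $K\cap\ker A=\{0\}$.

We need two linearized cones:

$$
\begin{aligned}
\mathcal L&:=\{d\mid \ell_j^Td=0\ (j\in\mathcal E),\ \ell_j^Td\le0\ (j\in\mathcal I)\},\\
\mathcal T&:=\{d\in\mathcal L\mid (a_i^Td)(b_i^Td)\le0\ (i\in I_{00})\}.
\end{aligned}
$$

By Farkas' lemma, $\Lambda\ne\emptyset$ if and only if $v^Td\ge0$ on $\mathcal L$. A direction $d\in\mathcal L\setminus\{0\}$ is *critical* if $v^Td=0$. With $\mathcal A(d):=\{j\in\mathcal A\mid\ell_j^Td=0\}$, we have

$$
\eta\in K,\quad d\in\mathcal L,\quad (A\eta)^Td=0\quad\Longrightarrow\quad\operatorname{supp}\eta\subseteq\mathcal A(d),\tag{3}
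$$

because every term $\eta_j\ell_j^Td$ is nonpositive.

For $d\in\mathcal T$, we split $I_{00}$ into $D_{+0},D_{+-},D_{0+},D_{00},D_{0-}$ by the signs of $b_i^Td$ (first subscript) and $a_i^Td$ (second subscript). The dependence of these sets on $d$ is suppressed.

**Definition 2.1.** Let $d\in\mathcal T$.

(a) $R(d):=\{\eta\in\ker A\mid\operatorname{supp}\eta\subseteq\mathcal A(d)\}$.

(b) $\Lambda(d)$ is the set of all $\eta$ with $v+A\eta=0$ and $\operatorname{supp}\eta\subseteq\mathcal A(d)$ such that

- $\eta_i^G=0$ for $i\in D_{00}$ and $\eta^G_i\ge0$ for $i\in D_{+0}$;
- $\eta_j\ge0$ for $j\in\mathcal I$, except that $\eta_i^H$ is free for $i\in D_{0+}$.

(c) A vector $\eta\in\mathbb R^{\mathcal A}$ is *almost complementary* if the products $\eta_i^G\eta_i^H$ $(i\in I_{00})$ are all nonnegative and at most one of them is positive.

By (3), $\Lambda\subseteq\Lambda(d)$ for every critical $d\in\mathcal T$.

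**Definition 2.2.** The *first-order data* of (1) at $x^*$ are the values and gradients of $f,G_i,H_i$ at $x^*$. They *guarantee exactness* in a class of functions if $P$ is exact at $x^*$ for every MPVC in that class which has these data and has $x^*$ as a local minimizer.

Finally, we recall two classical results.

- *Motzkin's theorem* [12]. The system $p_1^Tz<0$, $p_2^Tz<0$, $q_j^Tz=0$ $(j\in S)$ is solvable if and only if there is no $(\lambda_1,\lambda_2)\in\mathbb R^2_+\setminus\{0\}$ with $\lambda_1p_1+\lambda_2p_2\in\operatorname{span}\{q_j\mid j\in S\}$.
- *Robinson's error bound* [13]. If a $C^1$ system of equations and inequalities satisfies MFCQ at a solution, then near that solution the distance to the solution set is at most a constant times the residual.

## 3. A first-order characterization of exactness

The following conditions turn out to be the decisive ones.

**Definition 3.1.** A strongly stationary point $x^*$ satisfies *condition (E)* if, for every critical direction $d\in\mathcal T$, the following hold.

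**(E1)** $\Lambda$ is bounded.

**(E2)** $\Lambda(d)=\Lambda$.

**(E3)** If $\bar\eta\in\Lambda$ and $Z:=\{i\in D_{00}\mid\bar\eta_i^H=0\}$ is nonempty, then there is no nonzero almost complementary $\eta\in R(d)$ with $\eta_i^G=0$ for all $i\in D_{00}\setminus Z$.

Only the sign patterns of $(\ell_j^Td)_{j\in\mathcal A}$ and $\bar\eta$ matter here, so (E) amounts to finitely many statements about polyhedra.

We first show that a failure of exactness produces infeasible local minimizers of slightly modified penalty functions. This step needs only $C^1$ functions.

**Lemma 3.2.** *Let $x^*=0$ be a strongly stationary local minimizer at which $P$ is not exact. Then, for $k$ in an infinite subset of $\mathbb N$, there are functions $f_k=f+m_k\|\cdot-y^k\|^2$ and infeasible local minimizers $x^k\ne0$ of $f_k+k(\psi_0+\psi_1)$ with the following properties, where $\rho_k:=\|x^k\|$.*

*(a) We have $k\rho_k\to0$, and $x^k/\rho_k$ converges to a critical direction $d\in\mathcal L$. The signs of all $G_i(x^k)$ and $H_i(x^k)$ are independent of $k$.*

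*(b) If all functions are $C^{1,1}$, then $m_k$ is constant, $\nabla f_k(x^k)=v+O(\rho_k)$, and $d\in\mathcal T$.*

*(c) If $\Lambda$ is bounded, then $\psi_0(x^k)=0$ and*

$$
0=\nabla f_k(x^k)+\sum_{j}\nu_j^k\nabla c_j(x^k)+k\sum_{i\in I_{00}}s_i^k\big(H_i\nabla G_i+G_i\nabla H_i\big)(x^k).\tag{4}
$$

*Here $\nu^k\in K$, $\nu^k_jc_j(x^k)=0$ for all $j$, and $\nu^k\to\bar\eta\in\Lambda$. The numbers $s_i^k\in[0,1]$ converge to limits $s_i$. They equal $1$ if $(G_iH_i)(x^k)>0$ and $0$ if $(G_iH_i)(x^k)<0$.*

**Proof.** By (2), there are points $y^k$ with $0<r_k:=\|y^k\|\le k^{-2}$ and

$$
f(y^k)+k(\psi_0+\psi_1)(y^k)<0 .
$$

Fix $\hat\eta\in\Lambda$ and put $\kappa:=\max_j|\hat\eta_j|$. The function $f+\sum_j\hat\eta_jc_j$ and its gradient vanish at $0$, and $\sum_j\hat\eta_jc_j\le\kappa\psi_0$. Hence there are positive numbers $\varepsilon_k\to0$ with

$$
f(x)\ge-\kappa\psi_0(x)-\varepsilon_kr_k\qquad(\|x\|\le2r_k).
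$$

In the $C^{1,1}$ case we take $\varepsilon_k=Cr_k$.

Put $m_k:=4\varepsilon_k/r_k$, and let $x^k$ minimize $f_k+k(\psi_0+\psi_1)$ over the closed ball with centre $y^k$ and radius $r_k/2$. The minimal value is negative. Therefore $f(x^k)<0$, so $x^k$ is infeasible for large $k$, and

$$
(k-\kappa)(\psi_0+\psi_1)(x^k)+m_k\|x^k-y^k\|^2<\varepsilon_kr_k.\tag{5}
$$

For $k>\kappa$, this gives $\|x^k-y^k\|<r_k/2$. Thus $x^k$ is an unconstrained local minimizer, $r_k/2\le\rho_k\le3r_k/2$, and $\|\nabla f_k(x^k)-\nabla f(x^k)\|\le4\varepsilon_k$.

Pass to a subsequence on which $x^k/\rho_k\to d$ and the signs are constant. By (5), $\psi_0(x^k)=o(\rho_k)$, so $d\in\mathcal L$. From $f(x^k)<0$ we get $v^Td\le0$, hence $v^Td=0$. In the $C^{1,1}$ case, (5) also yields $\psi_1(x^k)=o(\rho_k^2)$, and so $d\in\mathcal T$. This proves (a) and (b).

The sum and chain rules for the generalized gradient [14, Section 2.3] give (4), with $s_i^k$ as stated and with $\nu^k\in K$. Moreover, $\nu_j^k=0$ if $j\in\mathcal I$ and $c_j(x^k)<0$, while $|\nu_j^k|=k$ if the $j$th relaxed constraint is violated.

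The last term in (4) is $O(k\rho_k)$ and tends to zero. If $\{\nu^k\}$ were unbounded, normalization would produce a nonzero element of $K\cap\ker A$. So if $\Lambda$ is bounded, then $\{\nu^k\}$ is bounded, and no relaxed constraint is violated for large $k$. Passing to a further subsequence proves (c). $\square$

We can now establish sufficiency.

**Proposition 3.3.** *Let $f,G_i,H_i$ be $C^{1,1}$, and let $x^*$ be a strongly stationary local minimizer satisfying (E). Then $P$ is exact at $x^*$.*

**Proof.** Suppose not, and apply Lemma 3.2. Its direction $d$ is critical and belongs to $\mathcal T$, so (E1)–(E3) hold for $d$, and part (c) applies. Since $x^k$ is infeasible and $\psi_0(x^k)=0$, the set

$$
V:=\{i\in I_{00}\mid G_i(x^k)>0,\ H_i(x^k)>0\}
$$

is nonempty. It is contained in $D_{+0}\cup D_{0+}\cup D_{00}$. We also have

$$
i\in I_{00},\quad H_i(x^k)>0\quad\Longrightarrow\quad(\nu^k)_i^H=\bar\eta_i^H=0.\tag{6}
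$$

*Step 1: $V\subseteq D_{00}$.* Let $i_0\in V$. Subtract $v+A\bar\eta=0$ from (4) and divide by $k\rho_k$. Since $\nabla c_j(x^k)=\ell_j+O(\rho_k)$ and $\nabla f_k(x^k)=v+O(\rho_k)$, we obtain

$$
A\,\frac{\nu^k-\bar\eta}{k\rho_k}\longrightarrow-A\xi .\tag{7}
$$

Here $\xi_i^G:=s_i\,b_i^Td$ and $\xi_i^H:=-s_i\,a_i^Td$ for $i\in I_{00}$, and all other components of $\xi$ are zero.

We have $s_i=0$ for $i\in D_{+-}$. Hence the only components of $\xi$ that can be nonzero are $\xi_i^G\ge0$ for $i\in D_{+0}$, $\xi_i^H\ge0$ for $i\in D_{0-}$, and $\xi_i^H\le0$ for $i\in D_{0+}$.

Let $Q$ be the polyhedral cone of all $\zeta$ supported in $\mathcal A(d)\cap(\mathcal E\cup\mathcal I)$ such that $\zeta_{i_0}^H=0$ and $\zeta_j\ge0$ for all $j\in\mathcal I$ with $\bar\eta_j=0$. For $j\in\mathcal I\setminus\mathcal A(d)$ we have $c_j(x^k)<0$, and hence $\nu^k_j=\bar\eta_j=0$. Together with (6), this shows that $\nu^k-\bar\eta\in Q$.

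The cone $AQ$ is closed, so (7) gives $\zeta\in Q$ with $A(\zeta+\xi)=0$. For small $\varepsilon>0$, it follows that

$$
\hat\eta:=\bar\eta+\varepsilon(\zeta+\xi)\in\Lambda(d).
$$

Recall that $s_{i_0}=1$. If $i_0\in D_{+0}$, then $\hat\eta_{i_0}^G=\varepsilon b_{i_0}^Td>0$. If $i_0\in D_{0+}$, then $\hat\eta_{i_0}^H=-\varepsilon a_{i_0}^Td<0$. In both cases $\hat\eta\notin\Lambda$, contrary to (E2).

*Step 2: construction of a curve.* Fix $i_0\in V$. By Step 1 and (6), $i_0$ belongs to the set $Z$ in (E3). Let $S\subseteq\mathcal A(d)$ index the following functions:

- all $c_j$, $j\in\mathcal A(d)$, that do not belong to a pair with index in $D_{00}$;
- for each $i\in D_{00}\setminus\{i_0\}$, the function $-H_i$ if $H_i(x^k)=0$, and the function $G_i$ if $H_i(x^k)>0$.

Whenever $G_i$ is selected in the second item, (6) gives $i\in Z$. By (E3), no nonzero $\eta\in\ker A$ is supported in $S$ and the pair $i_0$ and has $\eta_{i_0}^G,\eta_{i_0}^H\ge0$. Consequently, the vectors $\ell_j$ $(j\in S)$ are linearly independent, and Motzkin's theorem gives $z$ with

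$$
\ell_j^Tz=0\quad(j\in S),\qquad a_{i_0}^Tz<0<b_{i_0}^Tz.\tag{8}
$$

Complete $(c_j)_{j\in S}$ by linear functions to a map $\Phi:\mathbb R^n\to\mathbb R^n$ with nonsingular $\Phi'(0)$. Its local inverse is $C^{1,1}$. Put

$$
\gamma_k(\tau):=\Phi^{-1}\big(\Phi(x^k)+\tau\Phi'(0)z\big).
$$

The functions $c_j$ $(j\in S)$ are constant along $\gamma_k$, and $\gamma_k'(0)\to z$. The derivatives $\gamma_k'$ are bounded and Lipschitz near $0$, uniformly in $k$.

*Step 3: negative curvature.* Fix a large $k$, and let $|\tau|$ be small depending on $k$. Every relaxed constraint outside $S$ is a strict inequality at $x^k$. Thus $\psi_0=0$ along $\gamma_k$. The terms of $\psi_1$ behave as follows.

- For $i\in I_{00}\setminus D_{00}$, each of $G_i,H_i$ is either constant along $\gamma_k$ or nonzero at $x^k$. By Step 1, $[G_iH_i]_+$ remains zero.
- For $i\in D_{00}\setminus\{i_0\}$, the term is zero or equals $[G_i(x^k)]_+\,H_i(\gamma_k(\tau))$.
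- For $i=i_0$, the term is $g_k(\tau)h_k(\tau)$, where $g_k:=G_{i_0}\circ\gamma_k$ and $h_k:=H_{i_0}\circ\gamma_k$.

For a function $\phi$, write $\Delta\phi:=\phi(\gamma_k(\tau))+\phi(\gamma_k(-\tau))-2\phi(x^k)$. We have $|\Delta\phi|\le C\tau^2$ for $\phi=f_k,G_i,H_i$, with $C$ independent of $k$. Furthermore,

$$
\Delta(G_{i_0}H_{i_0})=g_k(0)\Delta H_{i_0}+h_k(0)\Delta G_{i_0}+2g_k'(0)h_k'(0)\tau^2+o(\tau^2).
$$

For $i\in I_{00}$, the values $G_i(x^k)$ and $H_i(x^k)$ are $O(\rho_k)$. Local minimality of $x^k$ therefore implies

$$
0\le\limsup_{\tau\to0}\frac{\Delta\big(f_k+k(\psi_0+\psi_1)\big)}{\tau^2}\le C+k\big(C\rho_k+2g_k'(0)h_k'(0)\big).
$$

By (8), $g_k'(0)h_k'(0)\to(a_{i_0}^Tz)(b_{i_0}^Tz)<0$. The right-hand side thus tends to $-\infty$, a contradiction. $\square$

Conversely, every violation of (E) is witnessed by a polynomial problem.

**Proposition 3.4.** *Let $x^*$ be strongly stationary and violate (E). Then there is a polynomial MPVC with the same first-order data which has $x^*$ as a local minimizer and for which $P$ is not exact at $x^*$.*

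**Proof.** Let $d\in\mathcal T$ be a critical unit vector for which one of (E1)–(E3) fails. Write $x=td+w$ with $w\perp d$. Then $\ell_j^Tx=\ell_j^Tw$ for $j\in\mathcal A(d)$.

We start from the *affine model*, in which each $G_i,H_i$ is replaced by its linearization at $0$. Near $0$, its feasible set is $\mathcal T$. In each case we add terms of order at least two to some active functions and choose an objective with gradient $v$ at $0$. Below, $c_j,G_i,H_i$ denote the modified functions, and all points are close to $0$.

*(i) Failure of (E1).* Take $0\ne\eta\in K\cap\ker A$ and $j_0$ with $\eta_{j_0}\ne0$. Add $\operatorname{sign}(\eta_{j_0})t^4$ to $c_{j_0}$, and put $f:=v^Tx-t^2$.

At a feasible point, $|\eta_{j_0}|t^4=\sum_j\eta_jc_j\le0$. Hence $t=0$, $x\in\mathcal L$ and $f(x)\ge0$. On the other hand, for $t\downarrow0$ we have $f(td)=-t^2$ and $\psi(td)=O(t^4)$. So $P$ is not exact.

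*(ii) Failure of (E2).* Take $\hat\eta\in\Lambda(d)\setminus\Lambda$. Then $\hat\eta_{i_0}^G>0$ for some $i_0\in D_{+0}$, or $\hat\eta_{i_0}^H<0$ for some $i_0\in D_{0+}$. Let $\beta>0$ be the absolute value of such a component. Add $t^3$ to $G_{i_0}$ in the first case and to $H_{i_0}$ in the second. Put

$$
f:=-\sum_j\hat\eta_jc_j+\|w\|^2=v^Tx-\beta t^3+\|w\|^2 .
$$

Fix a small $\varepsilon>0$, and let $x$ be feasible.

- If $t\le0$, then $x\in\mathcal L$, and so $f(x)\ge0$.
- If $t>0$ and $\|w\|\le\varepsilon t$, then $H_i>0$ for $i\in D_{+0}$ and $G_i>0$ for $i\in D_{0+}$. Feasibility forces $G_i\le0$ and $H_i=0$, respectively. Thus $\hat\eta_jc_j\le0$ for all $j$, and $f(x)\ge0$.
- If $t>0$ and $\|w\|>\varepsilon t$, take any $\bar\eta\in\Lambda$. Then $v^Tx\ge-\sum_j\bar\eta_jc_j-Ct^3\ge-Ct^3$, and $f(x)\ge\varepsilon^2t^2-Ct^3\ge0$.

Hence $0$ is a local minimizer. For $t\downarrow0$, however, $f(td)=-\beta t^3$ and $\psi(td)=(G_{i_0}H_{i_0})(td)=O(t^4)$.

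*(iii) Failure of (E3).* Let $\bar\eta$, $Z$ and $\eta\neq0$ violate (E3). Choose $i_0\in Z$ such that $\eta_i^G\eta_i^H=0$ for all $i\in I_{00}\setminus\{i_0\}$. After a change of the sign of $\eta$, we may assume that $\lambda:=\eta_{i_0}^G\ge0$ and $\mu:=\eta_{i_0}^H\ge0$.

Let $S$ be the support of $\eta$ without the pair $i_0$, and put

$$
Y:=\{i\in D_{00}\setminus\{i_0\}\mid\eta_i^G\ne0\}\subseteq Z,\qquad \tilde\lambda:=\lambda+t^2,\qquad\tilde\mu:=\mu+t^2 .
$$

For $i\in Y$, add $t^2$ to $H_i$. These functions are not indexed by $S$. With $a:=a_{i_0}$ and $b:=b_{i_0}$, make the following further changes.

- If $S\ne\emptyset$, set $G_{i_0}:=a^Tw+\tilde\mu t^4$ and $H_{i_0}:=b^Tw+\tilde\lambda t^4$. For one $j_0\in S$, set $c_{j_0}:=\ell_{j_0}^Tw-t^2(a-b)^Tw/\eta_{j_0}$.
- If $S=\emptyset$, then $\lambda+\mu>0$ and $\lambda a=\mu b$. The vector $e:=(a+b)/(\lambda+\mu)$ satisfies $a=\mu e$ and $b=\lambda e$. Set $G_{i_0}:=\tilde\mu(e^Tw+t^4)$ and $H_{i_0}:=\tilde\lambda(e^Tw+t^4)$.

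In both cases the first-order data are unchanged, and

$$
\tilde\lambda G_{i_0}-\tilde\mu H_{i_0}+\sum_{j\in S}\eta_jc_j\equiv0.\tag{9}
$$

Define

$$
\sigma:=-\sum_{j\in S}|\eta_j|c_j-\tilde\mu H_{i_0},\qquad f:=-\sum_j\bar\eta_jc_j+t^2\sigma+m\|w\|^2 ,
$$

where $m>0$ is chosen below. Fix a small $\varepsilon>0$, and let $x$ be feasible. The first term of $f$ is then nonnegative.

Suppose that $\|w\|<\varepsilon t^2$. Then $H_i\ne0$ for $i\in Y\cup D_{+0}$, so $G_i\le0$ for these $i$. Therefore $c_j\le0$ for all $j\in S$. If $H_{i_0}=0$, this gives $\sigma\ge0$. If $H_{i_0}>0$, then $G_{i_0}\le0$, and (9) yields

$$
\tilde\mu H_{i_0}\le\sum_{j\in S}\eta_jc_j\le-\sum_{j\in S}|\eta_j|c_j .
$$

Again $\sigma\ge0$.

Suppose instead that $\|w\|\ge\varepsilon t^2$. Since $|\sigma|\le C(\|w\|+t^4)$, we have $t^2|\sigma|\le m\|w\|^2$ for a sufficiently large constant $m$. Thus $0$ is a local minimizer.

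Finally, consider $x=td$ with $t\downarrow0$. The first term of $f$ vanishes there, by (3) and because $Y\cup\{i_0\}\subseteq Z$. Only the pair $i_0$ is infeasible, and

$$
f(td)=-\tilde\lambda\tilde\mu\,t^6,\qquad\psi(td)=\tilde\lambda\tilde\mu\,t^8,\qquad\tilde\lambda\tilde\mu>0 .
$$

Hence $P$ is not exact. $\square$

The two propositions combine to give the main result.

**Theorem 3.5.** *Let $x^*$ be strongly stationary for (1). Then the following statements are equivalent.*

1. *The first-order data at $x^*$ guarantee exactness in the class $C^{1,1}$.*
2. *They guarantee exactness in the class of polynomials.*
3. *Condition (E) holds.*

**Proof.** Clearly, 1 implies 2. Proposition 3.4 shows that 2 implies 3. Condition (E) depends only on the first-order data, so Proposition 3.3 shows that 3 implies 1. $\square$

In both of the following examples, MPVC-MFCQ holds at the minimizer $x^*=0$, and $\Lambda$ is a singleton. Nevertheless, $P$ is not exact.

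**Example 3.6.** (a) Let

$$
f=x_1-\tfrac12x_2^2,\qquad(G_1,H_1)=(-1,x_1),\qquad(G_2,H_2)=(x_2^2-x_1,x_2).
$$

Feasible points satisfy $x_1\ge x_2^2$, so $f$ even grows quadratically on the feasible set near $0$. Yet $P((0,t);\alpha)=-t^2/2+\alpha t^3$ for $t>0$. Only (E2) fails: for $d=(0,1)$, the vector whose single nonzero entry is $\eta_2^G=1$ lies in $\Lambda(d)\setminus\Lambda$.

(b) Let

$$
f=-x_1(x_2+x_3),\qquad(G_1,H_1)=(x_3,x_1),\qquad(G_2,H_2)=(x_2+x_3,x_2).
$$

At a feasible point with $x_1>0$ we have $x_2+x_3\le0$, so $0$ is a global minimizer. Yet $P((t,s,0);\alpha)=-ts+\alpha s^2$ for $s,t>0$. Only (E3) fails: take $d=(1,0,0)$, $\eta_1^G=-1$, $\eta_1^H=0$ and $\eta_2^G=\eta_2^H=1$.

## 4. The weakest first-order constraint qualification for exactness

We now remove the dependence on the objective function.

**Definition 4.1.** A feasible point $x^*$ satisfies the *penalty constraint qualification* (MPVC-PCQ) if

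**(Q1)** $\operatorname{conv}\mathcal T=\mathcal L$,

and if the following hold for every $d\in\mathcal T\setminus\{0\}$.

**(Q2)** $K\cap\ker A=\{0\}$.

**(Q3)** Every $\eta\in R(d)$ with $\eta_i^G=0$ $(i\in D_{00})$ and $\eta_i^G\ge0$ $(i\in D_{+0})$ satisfies $\eta_i^G=0$ $(i\in D_{+0})$ and $\eta_i^H=0$ $(i\in D_{0+})$.

**(Q4)** If $D_{00}\ne\emptyset$, then $R(d)$ contains no nonzero almost complementary vector.

**Theorem 4.2.** *Let $x^*$ be feasible for (1). Then MPVC-PCQ holds at $x^*$ if and only if $P$ is exact at $x^*$ for every $C^{1,1}$ MPVC which has $x^*$ as a local minimizer and whose constraint functions have the given values and gradients at $x^*$. The same equivalence holds with polynomials in place of $C^{1,1}$ functions.*

**Proof.** Assume MPVC-PCQ, and consider such a $C^{1,1}$ problem. We first prove strong stationarity. Let $d\in\mathcal T\setminus\{0\}$, and consider the system consisting of

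- the equations $c_j=0$ $(j\in\mathcal E)$ and $H_i=0$ $(i\in D_{0+}\cup D_{00})$;
- the inequalities $c_j\le0$ for all other $j\in\mathcal A(d)$, omitting the functions $G_i$ with $i\in D_{00}$.

This system satisfies MFCQ at $0$. Indeed, an abnormal multiplier $\eta$ belongs to $R(d)$, and all its products $\eta_i^G\eta_i^H$ vanish. If $D_{00}\ne\emptyset$, then $\eta=0$ by (Q4). Otherwise, (Q3) gives $\eta\in K$, and (Q2) gives $\eta=0$.

The residual of the system at $td$ is $O(t^2)$, so Robinson's error bound provides solutions $x(t)=td+O(t^2)$. For small $t>0$ and $j\notin\mathcal A(d)$, the value $c_j(x(t))$ has the sign of $\ell_j^Td$. Hence $x(t)$ is feasible for (1), and $v^Td\ge0$. By (Q1), this inequality extends to $\mathcal L$, so $\Lambda\ne\emptyset$.

Now (Q2) implies (E1), and (Q4) implies (E3). Let $d\in\mathcal T$ be critical, $\hat\eta\in\Lambda(d)$ and $\bar\eta\in\Lambda$. Applying (Q3) to $\hat\eta-\bar\eta$ shows that $\hat\eta\in K$. This proves (E2), and Proposition 3.3 gives exactness.

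Conversely, assume exactness for all polynomial problems of the stated kind. The cone $\operatorname{conv}\mathcal T$ is a finite sum of polyhedral cones and is therefore closed. If (Q1) fails, there are $u\in\mathcal L$ and $v\in\mathbb R^n$ such that $v^Tu<0$ and $v^Td\ge0$ on $\mathcal T$. For the affine model with $f=v^Tx$, the origin is then a local minimizer. But $f(tu)=tv^Tu$ and $\psi(tu)=O(t^2)$ for $t\downarrow0$, contradicting exactness.

Next, apply Theorem 3.5 with $v=0$. Every $d\in\mathcal T\setminus\{0\}$ is critical, and $0\in\Lambda$. Thus (E1) gives (Q2), and (E3) with $\bar\eta=0$ gives (Q4).

Finally, let $\eta$ violate (Q3). Define $\bar\eta\in K$ by $\bar\eta_j:=|\eta_j|$ for $j\in\mathcal E\cup\mathcal I$. If $\eta_i^G=0$ for all $i\in D_{+0}$, change the sign of $\eta$ if necessary so that $\eta_{i_0}^H<0$ for some $i_0\in D_{0+}$, and reset $\bar\eta_{i_0}^H:=0$. For $v:=-A\bar\eta$, the direction $d$ is critical, $\bar\eta\in\Lambda$, and $\bar\eta+\eta\in\Lambda(d)\setminus\Lambda$. This contradicts Theorem 3.5. $\square$

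There is a simple sufficient condition that involves no directions. In many cases it is also necessary.

**Corollary 4.3.** *Suppose that*

$$
\ker A\ \text{ contains no nonzero almost complementary vector.}\tag{10}
$$

*Then MPVC-PCQ holds. Conversely, if $I_{00}\ne\emptyset$ and the vectors $\ell_j$ $(j\in\mathcal A)$ do not span $\mathbb R^n$, then MPVC-PCQ implies (10).*

*In particular, for $C^{1,1}$ functions, $P$ is exact at every local minimizer satisfying MPVC-LICQ, whether or not $I_{00}$ is empty.*

**Proof.** The vectors considered in (Q2)–(Q4) are almost complementary, so (10) implies these three conditions. It also implies that the vectors $\ell_j$ $(j\in\mathcal E\cup\mathcal I)$ are linearly independent.

Hence $\mathcal L$ is generated by its lineality space, which lies in $\mathcal T$, and by one vector $u^j$ for each $j\in\mathcal I$. Here $u^j$ may be any vector with $\ell_j^Tu^j<0$ that is orthogonal to the other $\ell_{j'}$, $j'\in\mathcal E\cup\mathcal I$. If $c_j=-H_i$ with $i\in I_{00}$, then (10) and Motzkin's theorem allow us to require $a_i^Tu^j<0$ as well. With this choice, every $u^j$ lies in $\mathcal T$, and (Q1) follows.

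For the converse, apply (Q4) to a nonzero $d$ orthogonal to all $\ell_j$. The last assertion follows from Theorem 4.2, since MPVC-LICQ implies (10). $\square$

The next example shows how far (10) is from linear independence. Recall that a square matrix is a *P-matrix* if all its principal minors are positive. For such a matrix $M$ and any $y\ne0$, there is an index $i$ with $y_i(M^Ty)_i>0$; see [15, Section 3.3].

**Example 4.4.** Let $M\in\mathbb R^{l\times l}$ and $x=(u,z)\in\mathbb R^l\times\mathbb R$. Put $H(x):=u$ and $G(x):=-Mu$. At $x^*=0$ all indices are biactive, and both MPVC-LICQ and MPVC-MFCQ fail. We claim that *MPVC-PCQ holds if and only if $M$ is a P-matrix.*

By Corollary 4.3, it suffices to examine (10). We have $\ker A=\{\eta\mid\eta^H=-M^T\eta^G\}$. If $M$ is a P-matrix, every nonzero element of $\ker A$ has a negative product $\eta_i^G\eta_i^H$, so (10) holds.

Otherwise, take a minimal nonempty $J$ with $\det M_{JJ}\le0$. Fix $i\in J$ and put $J':=J\setminus\{i\}$. Since $\det M_{J'J'}>0$ (the empty determinant being $1$), there is $\eta^G$ supported in $J$ with $\eta_i^G=1$ and $(M^T\eta^G)_{J'}=0$. The Schur complement formula gives

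$$
(M^T\eta^G)_i=\det M_{JJ}/\det M_{J'J'}\le0 .
$$

Hence $(\eta^G,-M^T\eta^G)$ is almost complementary, and (10) fails.

Recognizing P-matrices is co-NP-complete [16]. It follows that deciding MPVC-PCQ for rational data is co-NP-hard.

## 5. Exactness for less smooth functions

The Lipschitz continuity of the gradients in Theorem 3.5 cannot be relaxed to Hölder continuity. Below that threshold a more restrictive condition takes the place of (E), and it is the same for all exponents.

**Theorem 5.1.** *Let $0\le\theta<1$, and let $x^*$ be strongly stationary. The first-order data at $x^*$ guarantee exactness in the class $C^{1,\theta}$ if and only if, for every critical direction $d\in\mathcal L$, the set $\Lambda$ is bounded and*

$$
\bar\eta_i^H>0\qquad\text{for all }\bar\eta\in\Lambda\text{ and all }i\in I_{00}\text{ with }a_i^Td\ge0.\tag{11}
$$

**Proof.** Suppose that the condition holds and that $P$ is not exact at the local minimizer $0$. Lemma 3.2 (a) and (c) give a critical direction $d$, a multiplier $\bar\eta\in\Lambda$, and an index $i\in I_{00}$ with $G_i(x^k)>0$ and $H_i(x^k)>0$. Then $a_i^Td\ge0$ and $\bar\eta_i^H=0$, contrary to (11).

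For the converse, fix $\vartheta\in(\theta,1)$ and put

$$
\chi(p,q):=pq\,(p^2+q^2)^{(\vartheta-1)/2},\qquad\chi(0,0):=0 .
$$

This function is smooth away from the origin and positively homogeneous of degree $1+\vartheta$. Hence $\chi\in C^{1,\vartheta}$ and $\nabla\chi(0)=0$.

Let (11) fail for a critical unit vector $d$, a multiplier $\bar\eta$ and an index $i$. We start again from the affine model and put $t:=d^Tx$.

- If $d\in\mathcal T$, add $t^2$ to both $G_i$ and $H_i$.
- If $d\notin\mathcal T$, keep the affine model, and replace $i$ by an index in $I_{00}$ with $a_i^Td>0$ and $b_i^Td>0$. By (3), we still have $\bar\eta_i^H=0$.

In both cases, for small $t>0$, the values $G_i(td)$ and $H_i(td)$ are positive, and $\psi(td)\le C(G_iH_i)(td)$. The objective

$$
f:=-\sum_j\bar\eta_jc_j-\chi(G_i,H_i)
$$

is of class $C^{1,\theta}$, has gradient $v$ at $0$, and is nonnegative on the feasible set near $0$. Its first term vanishes at $td$ by (3). Therefore $f(td)/\psi(td)\to-\infty$ as $t\downarrow0$, and $P$ is not exact.

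Thus (11) is necessary. By (3), it implies that every critical direction lies in $\mathcal T$. If there is such a direction, part (i) of the proof of Proposition 3.4 shows that $\Lambda$ must be bounded. $\square$

**Corollary 5.2.** *Let $0\le\theta<1$, and let $x^*$ satisfy MPVC-LICQ and be strongly stationary with multiplier $\bar\eta$. The first-order data guarantee exactness in $C^{1,\theta}$ if and only if $\bar\eta_i^H>0$ for all $i\in I_{00}$.*

**Proof.** We have $\Lambda=\{\bar\eta\}$, so sufficiency follows from Theorem 5.1. If $\bar\eta_i^H=0$ for some $i\in I_{00}$, choose $d$ with $a_i^Td=1$ that is orthogonal to all other active gradients. This direction is critical and violates (11). $\square$

**Example 5.3.** For $0<\vartheta<1$, consider the $C^{1,\vartheta}$ problem

$$
\min\ -x_1x_2\|x\|^{\vartheta-1}\quad\text{s.t.}\quad x_2\ge0,\quad x_1x_2\le0,
$$

where the objective is zero at the origin. The origin is a global minimizer and satisfies MPVC-LICQ. For every $\alpha$ and all small $t>0$,

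$$
P((t,t);\alpha)=-2^{(\vartheta-1)/2}t^{1+\vartheta}+\alpha t^2<0 .
$$

Hence the assumption $I_{00}=\emptyset$ in [2, Corollary 6.8] cannot be dropped for $C^1$ functions.

Note also that $\psi(t,t)=t^2$, whereas the distance from $(t,t)$ to the feasible set is $t$. So $\psi$ does not provide a Lipschitz error bound. This is why the exactness statement in Corollary 4.3 cannot be reached through the outer subdifferential criterion of [2], which yields such a bound.

## 6. Final remarks

We have determined which first-order data guarantee exactness of the $l_1$-penalty function of an MPVC. There are two regimes. For every class between the polynomials and $C^{1,1}$, the answer at a strongly stationary point is condition (E), and MPVC-PCQ is the corresponding constraint qualification. For $C^{1,\theta}$ with $\theta<1$, the answer is the strict complementarity condition of Theorem 5.1.

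These conditions are optimal among those that use only values and gradients at $x^*$. An individual problem may violate them and still have an exact penalty function. Conditions that use information from a neighbourhood of $x^*$, such as pseudonormality in [3], are therefore not subsumed. Our proofs also give no estimate for the least exact penalty parameter, which would be of interest for algorithms.
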